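\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\allowdisplaybreaks[4]
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{ass}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\QQ}{Q^\top Q}

\begin{document}

\title{The Exact Trade-off between Attenuation and Worst-Case Output Energy in Mean-Field \(H_2/H_\infty\) Control}
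\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the game formulation of \(H_2/H_\infty\) control at level \(\gamma\), the \(H_2\) cost of a controller is the output energy under its worst-case disturbance. We determine the infimum of this cost for finite-horizon mean-field linear stochastic systems with continuous coefficients, affine terms and a deterministic initial state. Let \(\gamma_*\) be the optimal attenuation level and let \(\gamma_*<\beta\le\gamma\). Among controllers with \(H_\infty\) norm below \(\beta\), the infimum equals the value of the zero-sum game at the level \(\gamma^2/\sqrt{2\gamma^2-\beta^2}\). The lower bound also covers nonlinear and anticipating controllers with incremental gain at most \(\beta\). In state dimension \(n\), it is approached for all initial states at once by affine state feedbacks that remember the initial state and \(n+1\) further numbers. Under a nondegeneracy condition near the terminal time, these feedbacks can be chosen to belong to exact Nash equilibria. Memory of order \(n\) is necessary in general: there are systems with \(n=4k+2\) on which every affine feedback with a memory term of rank at most \(k\) misses the infimum, at some initial state, by an arbitrarily large factor. This includes the known open-loop and closed-loop equilibria.
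\end{abstract}

\section{Introduction}

Mixed \(H_2/H_\infty\) control seeks a controller that keeps the output energy small and limits the gain from disturbance to output. In the game formulation, the disturbance \(v\) minimizes \(J_1=\gamma^2\|v\|^2-\|z\|^2\), where \(z\) is the output, and the minimizer is called the worst-case disturbance. The controller must keep the gain below \(\gamma\), and it is judged by \(J_2=\|z\|^2\) under that disturbance.

Limebeer, Anderson and Hendel \cite{LAH} introduced this formulation and described its feedback Nash equilibrium by cross-coupled Riccati equations. Chen and Zhang \cite{CZ} allowed state-dependent noise, and Wang, Meng, Shen and Shi \cite{WMSS} treated mean-field dynamics. In \cite{FMTM}, Fang, Moon, Tang and Meng added affine terms. They characterized open-loop equilibria by a forward-backward system and constructed closed-loop equilibria from four coupled Riccati equations. These results compare a controller with its competitors while the disturbance strategy stays fixed. Another controller has another worst-case disturbance, so they do not tell how small \(J_2\) can be. In their recent infinite-dimensional extension, Shen, Zhang, Meng and Tang \cite[Remark 5]{SZMT} point out that the Nash inequalities make no such comparison.

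The comparison is a leader-follower problem, a view taken for deterministic systems by Jungers, Tr\'elat and Abou-Kandil \cite{JTA}. It differs from minimizing the nominal \(H_2\) norm under an \(H_\infty\) constraint \cite{MKHH}, and from minimizing the entropy bound on that norm \cite{MG}. In general differential games, memory is known to create additional equilibria \cite{Basar} and to let a leader steer a follower by affine incentives \cite{PC,ZB}. We use both ideas, together with the classical completion of a contraction to an isometry, familiar in control as all-pass embedding \cite{Glover}. Here an incentive also changes the closed-loop gain, so the \(H_\infty\) constraint limits what it can achieve.

This paper computes that limit for the model of \cite{FMTM}, with continuous coefficients and initial time \(0\). Let \(V_g(\xi)\) be the value of the zero-sum game with payoff \(\|z\|^2-g^2\|v\|^2\) and initial state \(\xi\), and let \(\gamma_*\) be the optimal attenuation level. For \(\gamma_*<\beta\le\gamma\), put
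\begin{equation}\label{eq:g}
g(\beta)=\frac{\gamma^2}{\sqrt{2\gamma^2-\beta^2}}\in[\beta,\gamma].
\end{equation}
We prove three results, which to our knowledge are new also without mean-field terms.
\begin{itemize}
\item \textbf{A lower bound for all controllers.} If the closed loop has incremental gain at most \(\beta\), then \(J_2\ge V_{g(\beta)}(\xi)\) under every worst-case disturbance. Linearity and causality are not needed (Theorem \ref{thm:lower}).
\item \textbf{Sharpness, also among Nash equilibria.} A feedback of the type used in \cite{FMTM}, with an offset affine in \(\xi\) and an added memory term of rank at most \(n+1\), has gain below \(\beta\) and cost arbitrarily close to \(V_{g(\beta)}\). If both inputs remain effective near the terminal time (Assumption \ref{ass:active}), it can be made part of an exact Nash equilibrium (Theorem \ref{thm:main}). The cross-coupled Riccati equations need not be solvable.
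\item \textbf{The order of the memory is optimal.} With rank at most \(k\) and \(n=4k+2\), the cost can exceed the infimum by any prescribed factor. In particular, both equilibria of \cite{FMTM} can be improved by an arbitrarily large factor on suitable systems of dimension two (Theorem \ref{thm:memory}).
\end{itemize}

Section 2 sets up the problem. Section 3 proves the lower bound and relates it to Riccati equations. Section 4 constructs the controllers and bounds their memory from below. Section 5 concludes.

\section{Preliminaries}

\subsection{Basic Notations}

Let \(W\) be a one-dimensional Brownian motion on \([0,T]\) with augmented natural filtration \(\mathbb F=\{\mathcal F_s\}\). We use the following conventions.
\begin{itemize}
\item \(\XX,\UU,\VV\) are the Hilbert spaces of progressively measurable processes with values in \(\R^n,\R^{n_u},\R^{n_v}\) and finite norm \(\|f\|^2=\E\int_0^T|f|^2ds\). A star on an operator denotes its adjoint.
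\item For an interval \(I\), \(\one_I\) is multiplication by its indicator, and \(\|f\|_I=\|\one_If\|\).
\item A bounded linear operator \(\cK\) is \emph{causal} if \(\one_{[0,s]}\cK=\one_{[0,s]}\cK\one_{[0,s]}\) for all \(s\). Then \(\one_{[s,T]}\cK^*=\one_{[s,T]}\cK^*\one_{[s,T]}\).
\item An operator \(\cS\) is \emph{static} if \((\cS X)(s)=S(s)(X(s)-\E X(s))+\widetilde S(s)\E X(s)\) for continuous deterministic matrices \(S,\widetilde S\).
\item For the coefficients below, \(\widetilde A_i=A_i+\bar A_i\), \(\widetilde B_i=B_i+\bar B_i\) and \(\widetilde C_i=C_i+\bar C_i\).
\end{itemize}

\subsection{Problem Statement}

Consider the system
\begin{equation}\label{eq:sys}
\left\{\begin{aligned}
dX={}&\{A_1X+\bar A_1\E X+B_1u+\bar B_1\E u+C_1v+\bar C_1\E v+b\}\,ds\\
&+\{A_2X+\bar A_2\E X+B_2u+\bar B_2\E u+C_2v+\bar C_2\E v+\sigma\}\,dW,\\
X(0)={}&\xi\in\R^n,\qquad z=(QX,u),
\end{aligned}\right.
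\end{equation}
with \(u\in\UU\), \(v\in\VV\), and the costs
\[
J_1=\gamma^2\|v\|^2-\|z\|^2,\qquad J_2=\|z\|^2.
\]
The output \((QX,N_1u)\) of \cite{FMTM}, where \(N_1^\top N_1=I\), gives the same costs. The next assumption is in force throughout.

\begin{ass}\label{ass:basic}
All coefficient matrices are deterministic and continuous on \([0,T]\). The affine terms \(b,\sigma\in\XX\) are fixed.
\end{ass}

The solution has the form \(X=X_0+\cB u+\cC v\), where \(X_0\) is the response to \((\xi,b,\sigma)\) and \(\cB,\cC\) are causal. The standard estimate for mean-field equations \cite{Yong} gives
\begin{equation}\label{eq:volterra}
\E|(\cB u+\cC v)(s)|^2\le c\big(\|u\|^2_{[0,s]}+\|v\|_{[0,s]}^2\big),
\qquad\text{hence}\qquad \|\one_I\cB\|+\|\one_I\cC\|\le c'|I|^{1/2}.
\end{equation}
For causal \(\cK:\XX\to\UU\) and \(\cH:\XX\to\VV\), iteration yields \(\|(\cB\cK+\cC\cH)^j\|^2\le(c''T)^j/j!\). Thus \(I-\cB\cK-\cC\cH\) has a causal inverse, bounded in terms of \(\|\cK\|\) and \(\|\cH\|\). All feedback loops below are therefore well posed.

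\begin{defn}\label{def:strategy}
An \emph{affine controller} is a rule \(u=\cK X+u_0(\xi)\), with \(\cK\) causal and \(u_0:\R^n\to\UU\) affine. It has \emph{memory at most \(k\)} if \(\cK=\cS+\cR\), with \(\cS\) static and \(\operatorname{rank}\cR\le k\). Disturbance strategies \(v=\cH X+v_0(\xi)\) are defined in the same way. A pair of strategies is a \emph{Nash equilibrium} if, for every \(\xi\), its outcome minimizes \(J_1\) over \(v\in\VV\) with the controller fixed, and minimizes \(J_2\) over \(u\in\UU\) with the disturbance strategy fixed.
\end{defn}

The closed-loop strategies of \cite{FMTM} have memory \(0\). For causal \(\cK\), define
\[
F_\cK=(I-\cB\cK)^{-1}\cC,\qquad L_\cK=\begin{pmatrix}QF_\cK\\ \cK F_\cK\end{pmatrix},\qquad
\gamma_*=\inf_{\cK\text{ causal}}\|L_\cK\|.
\]
Under an affine controller, the map \(v\mapsto z\) is affine with linear part \(L_\cK\), and \(\|L_\cK\|\) is the closed-loop \(H_\infty\) norm. If \(\|L_\cK\|<\gamma\), then \(J_1\) is uniformly convex in \(v\). Its unique minimizer, the \emph{worst-case disturbance}, is characterized by
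\begin{equation}\label{eq:worst}
\gamma^2v=L_\cK^*z.
\end{equation}
We write \(\cJ(\xi)\) for the value of \(J_2\) under this disturbance.

\begin{pro}\label{pro:main}
For \(\gamma_*<\beta\le\gamma\), find the infimum of \(\cJ(\xi)\) subject to \(\|L_\cK\|<\beta\), both over all affine controllers and over those that belong to a Nash equilibrium.
\end{pro}

The case \(\beta=\gamma\) is the constraint imposed in \cite{FMTM}. We shall verify best responses through multipliers.

\begin{lem}\label{lem:mult}
Let \((X,u,v)\) solve \eqref{eq:sys}, and let \(\cK,\cH\) be causal with \(\|L_\cK\|<\gamma\).

(i) If \(u=\cK X+u_0\) and some \(p\in\XX\) satisfies
\begin{equation}\label{eq:p}
\gamma^2v=\cC^*p,\qquad p=\QQ X+\cK^*(u+\cB^*p),
\end{equation}
then \(v\) is the worst-case disturbance for \((\cK,u_0)\).

(ii) If \(v=\cH X+v_0\) and some \(q\in\XX\) satisfies
\begin{equation}\label{eq:q}
u=-\cB^*q,\qquad q=\QQ X+\cH^*\cC^*q,
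\end{equation}
then \(u\) minimizes \(J_2\) against \((\cH,v_0)\).
\end{lem}

\begin{proof}
We have \(L_\cK^*z=\cC^*(I-\cK^*\cB^*)^{-1}(\QQ X+\cK^*u)=\cC^*p\), which gives \eqref{eq:worst}. Against \((\cH,v_0)\), the cost \(J_2\) is convex in \(u\). Half of its gradient is \(u+\cB^*(I-\cH^*\cC^*)^{-1}\QQ X=u+\cB^*q=0\).
\end{proof}

Finally, put \(\UU_e=(\ker\cB)^\perp\) and \(\VV_e=(\ker\cC)^\perp\). An It\^o process determines its drift and diffusion. Hence \(\cB u\) vanishes on \([0,s]\) if and only if
\begin{equation}\label{eq:ker}
B_i(u-\E u)=0,\qquad \widetilde B_i\E u=0\qquad\text{a.e. on }[0,s],\quad i=1,2.
\end{equation}
The analogous statement holds for \(\cC\). These conditions are pointwise in time, so the projections onto \(\UU_e\) and \(\VV_e\) commute with every \(\one_I\), and
\begin{equation}\label{eq:dense}
\overline{\cB^*\one_{[0,s]}\XX}=\one_{[0,s]}\UU_e,\qquad
\overline{\cC^*\one_{[0,s]}\XX}=\one_{[0,s]}\VV_e.
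\end{equation}

\section{A Lower Bound via the Zero-Sum Game for Mean-Field Stochastic Systems}

We first define \(V_g\) in operator form, then prove the lower bound, and then relate \(V_g\) to Riccati equations. Put \(M=Q\cB\), \(L=Q\cC\) and
\[
G_g=I+MM^*-g^{-2}LL^*.
\]

\begin{lem}\label{lem:stat}
Let \(g>\gamma_*\). Then \(G_g\) is invertible, and exactly one solution \((X_g,u_g,v_g)\) of \eqref{eq:sys} satisfies
\begin{equation}\label{eq:stat}
u=-\cB^*\QQ X,\qquad g^2v=\cC^*\QQ X.
\end{equation}
Its output \(z_g\) satisfies
\begin{equation}\label{eq:V}
V_g(\xi):=\|z_g\|^2-g^2\|v_g\|^2=\langle QX_0,G_g^{-1}QX_0\rangle,
\end{equation}
and
\begin{equation}\label{eq:key}
\langle z_g,(Mu+Lv,u)\rangle=g^2\langle v_g,v\rangle\qquad\text{for all }u\in\UU,\ v\in\VV.
\end{equation}
In particular, \(L_\cK^*z_g=g^2v_g\) for every causal \(\cK\).
\end{lem}

\begin{proof}
For all \(v\) and all causal \(\cK\),
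\[
\langle Lv,(I+MM^*)^{-1}Lv\rangle=\min_u\big(\|Mu+Lv\|^2+\|u\|^2\big)\le\|L_\cK v\|^2.
\]
Thus \(\|(I+MM^*)^{-1/2}L\|\le\gamma_*\). This gives \(LL^*\le\gamma_*^2(I+MM^*)\) and \(G_g\ge(1-\gamma_*^2/g^2)I\). Equations \eqref{eq:sys} and \eqref{eq:stat} say that \(u=-M^*y\) and \(v=g^{-2}L^*y\), where \(y=QX\) solves \(G_gy=QX_0\). Substitution gives \eqref{eq:V} and \eqref{eq:key}.
\end{proof}

\begin{thm}\label{thm:lower}
Let \(\gamma_*<\beta\le\gamma\), let \(g=g(\beta)\), and fix \(\xi\). Let \(\alpha:\VV\to\UU\) be any map, and let \(Z(v)\) be the output of \eqref{eq:sys} under \((\alpha(v),v)\). Suppose that
\[
\|Z(v)-Z(v')\|\le\beta\|v-v'\|\qquad\text{for all }v,v'\in\VV,
\]
and that \(\bar v\) minimizes \(\gamma^2\|v\|^2-\|Z(v)\|^2\). Then
\begin{equation}\label{eq:lower}
\|Z(\bar v)\|^2\ge V_g(\xi)+(2\gamma^2-\beta^2)\Big\|\bar v-\Big(1-\frac{g^2}{\gamma^2}\Big)v_g\Big\|^2.
\end{equation}
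\end{thm}

\begin{proof}
Put \(\bar z=Z(\bar v)\) and \(\delta=v_g-\bar v\). For \(t>0\), let \(\zeta=(Z(\bar v+t\delta)-\bar z)/t\). Then \(\|\zeta\|\le\beta\|\delta\|\), and the minimality of \(\bar v\) gives
\[
2\langle\bar z,\zeta\rangle\le2\gamma^2\langle\bar v,\delta\rangle+t\gamma^2\|\delta\|^2.
\]
The output of \eqref{eq:sys} is affine in \((u,v)\). Hence \(\bar z+\zeta\) is the output of some pair whose disturbance is \(\bar v+\delta=v_g\). By \eqref{eq:key} with \(v=0\), the vector \(\bar z+\zeta-z_g\) is orthogonal to \(z_g\). Therefore \(\|z_g\|^2\le\|\bar z+\zeta\|^2\). Expanding and letting \(t\downarrow0\), we obtain
\begin{align*}
\|z_g\|^2&\le\|\bar z\|^2+2\gamma^2\langle\bar v,\delta\rangle+\beta^2\|\delta\|^2\\
&=\|\bar z\|^2+2\gamma^2\langle v_g,\delta\rangle-(2\gamma^2-\beta^2)\|\delta\|^2\\
&=\|\bar z\|^2+g^2\|v_g\|^2-(2\gamma^2-\beta^2)\Big\|\delta-\frac{g^2}{\gamma^2}v_g\Big\|^2.
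\end{align*}
The last line uses \(2\gamma^2-\beta^2=\gamma^4/g^2\). This is \eqref{eq:lower}.
\end{proof}

Write \(B=(B_1\ C_1)\) and \(D=(B_2\ C_2)\), and define \(\widetilde B,\widetilde D\) in the same way. The Riccati equations of the zero-sum game are
\begin{equation}\label{eq:ric}
\left\{\begin{aligned}
&\dot P+PA_1+A_1^\top P+A_2^\top PA_2+\QQ-\Phi^\top\Sigma^{-1}\Phi=0,&&P(T)=0,\\
&\dot\Pi+\Pi\widetilde A_1+\widetilde A_1^\top\Pi+\widetilde A_2^\top P\widetilde A_2+\QQ-\widetilde\Phi^\top\widetilde\Sigma^{-1}\widetilde\Phi=0,&&\Pi(T)=0,
\end{aligned}\right.
\end{equation}
where
\[
\begin{aligned}
\Phi&=B^\top P+D^\top PA_2,&\Sigma&=\operatorname{diag}(I,-g^2I)+D^\top PD,\\
\widetilde\Phi&=\widetilde B^\top\Pi+\widetilde D^\top P\widetilde A_2,&\widetilde\Sigma&=\operatorname{diag}(I,-g^2I)+\widetilde D^\top P\widetilde D.
\end{aligned}
\]
Call a solution \emph{regular} if, in both \(\Sigma\) and \(\widetilde\Sigma\), the first diagonal block is positive definite and the second is negative definite. Both matrices are then invertible. Set
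\[
\begin{pmatrix}K_g\\H_g\end{pmatrix}=-\Sigma^{-1}\Phi,\qquad
\begin{pmatrix}\widetilde K_g\\\widetilde H_g\end{pmatrix}=-\widetilde\Sigma^{-1}\widetilde\Phi,
\]
and let \(\cK_g,\cH_g\) be the corresponding static operators.

The next lemma is a version of the state-feedback \(H_\infty\) theorem; compare \cite{BB,HP}. Sun, Wang and Wu \cite{SWW} prove the solvability of \eqref{eq:ric} for \(g>\|L\|\). We need the whole range \(g>\gamma_*\), so we include a proof.

\begin{lem}\label{lem:ric}
For \(g>\gamma_*\), equations \eqref{eq:ric} have a regular solution on \([0,T]\), with \(P\ge0\). Moreover:

(i) \(\|L_{\cK_g}\|\le g\), and \(\cK_g\) takes values in \(\UU_e\).

(ii) Let \(b=\sigma=0\). If \(u=\cK_gX\) and \(v=\cH_gX\) on \([s,T]\), then \eqref{eq:stat} holds on \([s,T]\). Also \(V_g(\xi)=\langle\Pi(0)\xi,\xi\rangle\).
\end{lem}

\begin{proof}
We may take \(b=\sigma=0\). Suppose a regular solution exists on \([s,T]\). For square-integrable \(\mathcal F_s\)-measurable \(\eta\), put
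\[
\cP_s(\eta)=\E\langle P(s)(\eta-\E\eta),\eta-\E\eta\rangle+\langle\Pi(s)\E\eta,\E\eta\rangle.
\]
With \(w=(u-\cK_gX,\,v-\cH_gX)\), It\^o's formula and completion of squares give
\begin{equation}\label{eq:square}
\begin{split}
\|z\|_{[s,T]}^2-g^2\|v\|^2_{[s,T]}={}&\cP_s(X(s))\\
&+\E\int_s^T\big\{\langle\Sigma(w-\E w),w-\E w\rangle+\langle\widetilde\Sigma\E w,\E w\rangle\big\}dr.
\end{split}
\end{equation}
The integral is nonpositive if \(u=\cK_gX\), and nonnegative if \(v=\cH_gX\). The choice \(u=\cK_gX\), \(v=0\) shows that \(\cP_s\ge0\).

Fix a causal \(\cK\) with \(\mu:=\|L_\cK\|<g\). Start from \(X(s)=\eta\), extend all processes by zero to \([0,s)\), and use \(u=\cK X\), \(v=\cH_gX\). Then \(\|z\|\le c(\E|\eta|^2)^{1/2}+\mu\|v\|\), with \(c\) independent of \(s\). By \eqref{eq:square},
\[
\cP_s(\eta)\le\sup_{r\ge0}\Big\{\big(c(\E|\eta|^2)^{1/2}+\mu r\big)^2-g^2r^2\Big\}=c_1\E|\eta|^2.
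\]
For \(s>0\), we may take \(\eta\) centered or deterministic. Thus \(0\le P(s),\Pi(s)\le c_1I\).

Next let \(0<h<s/2\), and let \(\omega\) be square-integrable and \(\mathcal F_{s/2}\)-measurable. Start from \(X(0)=0\) with \(u=\cK X\). Use \(v=h^{-1/2}\one_{[s-h,s]}\omega\) before \(s\), and \(v=\cH_gX\) afterwards. From \eqref{eq:square} and \(\|z\|\le\mu\|v\|\), we get \(\cP_s(X(s))\le\mu^2\E|\omega|^2\). By \eqref{eq:volterra} and causality, \(\|X\|_{[0,s]}+\|u\|_{[0,s]}=O(h^{1/2})\). Hence, in mean square,
\[
X(s)=h^{-1/2}\big(C_2(s)\omega+\bar C_2(s)\E\omega\big)\big(W(s)-W(s-h)\big)+o(1).
\]
Let \(h\downarrow0\), with \(\omega\) centered or deterministic. We find \(C_2^\top PC_2\le\mu^2I\) and \(\widetilde C_2^\top P\widetilde C_2\le\mu^2I\) at \(s\).

The local solution from \(T\) therefore stays in a compact subset of the region of regularity, and it extends to \([0,T]\). Identity \eqref{eq:square} with \(s=0\) and \(X(0)=0\) gives \(\|L_{\cK_g}\|\le g\). The definition of the gains gives
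\[
\begin{aligned}
K_g&=-B_1^\top P-B_2^\top P(A_2+B_2K_g+C_2H_g),\\
\widetilde K_g&=-\widetilde B_1^\top\Pi-\widetilde B_2^\top P(\widetilde A_2+\widetilde B_2\widetilde K_g+\widetilde C_2\widetilde H_g).
\end{aligned}
\]
By \eqref{eq:ker}, the range of \(\cK_g\) is orthogonal to \(\ker\cB\). This proves (i).

At a pair with \(w=0\), the right side of \eqref{eq:square} is stationary under variations of \((u,v)\) supported in \([s,T]\). Stationarity of the left side is \eqref{eq:stat} on \([s,T]\). Taking \(s=0\) gives the formula for \(V_g\).
\end{proof}

\section{Mean-Field \(H_2/H_\infty\) Control with Memory}

We now show that the bound \(V_{g(\beta)}\) is sharp, and then determine the order of the memory needed to approach it.

\subsection{Sharpness of the Lower Bound}

The following assumption is used only to make the controller a best response to a disturbance strategy.

\begin{ass}\label{ass:active}
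The matrices \(B_1(T),B_2(T)\) are not both zero, and \(H_\gamma(\tau)C_1(\tau)\ne0\) for some sequence \(\tau\uparrow T\).
\end{ass}

\begin{rmk}\label{rmk:active}
Since \(P(s)=(T-s)(\QQ(T)+o(1))\), the second condition holds whenever
\[
(C_1^\top\QQ+C_2^\top\QQ A_2)C_1\ne0\quad\text{at }T.
\]
It also holds if the coefficients are constant, \(C_2=0\), and \(Q(\lambda I-A_1)^{-1}C_1\not\equiv0\). Indeed, in that case \(H_\gamma C_1=\gamma^{-2}C_1^\top PC_1\). Suppose this vanishes at \(\tau\in(0,T)\). Apply \eqref{eq:square} with \(u=\cK_\gamma X\), \(v=0\) and a centered \(X(\tau)\) in the range of \(C_1\). It gives \(z=0\) on \([\tau,T]\). Conditioning on \(\mathcal F_\tau\) yields \(Qe^{A_1(s-\tau)}C_1=0\) there, a contradiction.
\end{rmk}

\begin{thm}\label{thm:main}
Let \(\gamma_*<\beta\le\gamma\) and \(\varepsilon>0\).

(i) There is an affine controller with memory at most \(n+1\) such that \(\|L_\cK\|<\beta\) and
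\[
V_{g(\beta)}(\xi)\le\cJ(\xi)\le V_{g(\beta)}(\xi)+\varepsilon(1+|\xi|^2)\qquad\text{for all }\xi\in\R^n.
\]

(ii) Under Assumption \ref{ass:active}, the controller can be chosen to form a Nash equilibrium with a disturbance strategy of memory at most \(n+1\).

Thus the first infimum in Problem \ref{pro:main} equals \(V_{g(\beta)}(\xi)\), and so does the second under Assumption \ref{ass:active}.
\end{thm}

To treat all initial states together, put \(N=n+1\). For \(\theta=(\xi,\theta_N)\in\R^N\), let \(X_0\theta\) be the response to \((\xi,\theta_Nb,\theta_N\sigma)\). In Lemma \ref{lem:real} and in the proof of the theorem, states, inputs, outputs and multipliers are linear maps on \(\R^N\). The actual processes are their values at \((\xi,1)\). Thus \(z^*z\) is an \(N\times N\) matrix. We say that such a map is supported in \(I\) if all its values are.

The idea is to add to a static closed loop an artificial output in \(\R^N\), with linear part \(e^*\), that moves the worst-case disturbance to a chosen place. The next lemma realizes this output as a short pulse of control near \(T\).

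\begin{lem}\label{lem:real}
Let \(\gamma_*<\beta\le\gamma\) and let \(\cS\) be static. Let \(u^\circ:\R^N\to\UU_e\) and \(v^\circ:\R^N\to\VV_e\) be linear, with state \(X^\circ\) and output \(z^\circ\). Suppose that an invertible \(N\times N\) matrix \(\Lambda\) and a linear map \(e:\R^N\to\VV\) satisfy
\begin{equation}\label{eq:ideal}
\gamma^2v^\circ=L_\cS^*z^\circ+e\Lambda,\qquad\|L_\cS^*L_\cS+ee^*\|<\beta^2.
\end{equation}
Then there are affine controllers with memory at most \(N\) and \(\|L_\cK\|<\beta\) whose worst-case outputs \(z\) make \(z^*z\) arbitrarily close to \((z^\circ)^*z^\circ+\Lambda^\top\Lambda\). Under Assumption \ref{ass:active}, they can be chosen to form Nash equilibria with disturbance strategies of memory at most \(N\).
\end{lem}

\begin{proof}
We first work under Assumption \ref{ass:active}.

\textbf{Step 1: Removing the gain near \(T\).} Let \(\kappa:[0,T]\to[0,1]\) be continuous, equal to \(1\) on \([0,T-h]\) and to \(0\) near \(T\). We have
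\[
F_{\kappa\cS}-F_\cS=(I-\cB\kappa\cS)^{-1}\cB(\kappa-1)\cS F_\cS.
\]
Since \(F_\cS=\cB\cS F_\cS+\cC\), estimate \eqref{eq:volterra} gives \(\|\one_{[T-h,T]}F_\cS\|=O(h^{1/2})\). Hence \(L_{\kappa\cS}\to L_\cS\) in norm as \(h\downarrow0\). Replace \(\cS\) by \(\kappa\cS\), keep \(u^\circ,v^\circ,\Lambda\), and redefine \(e\) by the equality in \eqref{eq:ideal}. For small \(h\), the inequality persists. So we may assume that \(\cS\) vanishes near \(T\).

From now on, \(\tau\) tends to \(T\) along the sequence in Assumption \ref{ass:active}, and \(\cS=0\) on \([\tau,T]\). The symbol \(o(1)\) refers to this limit, in operator norm.

\textbf{Step 2: An auxiliary system.} For \(\tau'\in[\tau,T]\) and given \((X_0,u^-,v^-)\), consider
\begin{equation}\label{eq:aux}
\left\{\begin{aligned}
X&=X_0+\cB u+\cC v,\\
u&=u^--\cB^*\one_{[\tau',T]}\QQ X,\\
v&=v^-+\gamma^{-2}\cC^*\one_{[\tau,T]}\QQ X,
\end{aligned}\right.
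\qquad\quad y:=\one_{[\tau',T]}\cC^*\QQ X.
\end{equation}
This is the equation \((I-\mathcal E)X=X_0+\cB u^-+\cC v^-\), where
\[
\mathcal E=\big(\gamma^{-2}\cC\cC^*\one_{[\tau,T]}-\cB\cB^*\one_{[\tau',T]}\big)\QQ.
\]
By \eqref{eq:volterra}, \(\|\mathcal E\|\le1/2\) for \(\tau\) near \(T\), and \(\mathcal E\) is norm continuous in \(\tau'\). Thus \eqref{eq:aux} is uniquely solvable, with uniform bounds.

We claim that there are \(\tau'\in(\tau,T)\) and linear maps \(\hat u:\R^N\to\one_{[0,\tau]}\UU_e\), \(\hat v:\R^N\to\one_{[0,\tau]}\VV_e\) for which the data \((0,\hat u,\hat v)\) produce an injective map \(y=\hat y\).

Take first \(\tau'=\tau\). Choose a deterministic \(v_1\), supported in \([\tau/2,\tau]\), such that the solution of \(\dot m=A_1m+C_1v_1\), \(m(0)=0\), satisfies \(H_\gamma(\tau)m(\tau)\ne0\). A short pulse just before \(\tau\) will do, because \(H_\gamma(\tau)C_1(\tau)\ne0\). Let \(\chi_1,\dots,\chi_N\) be orthonormal, centered, \(\mathcal F_{\tau/2}\)-measurable random variables, and put \(\chi_\theta=\sum_i\theta_i\chi_i\). Run the system with zero initial state and no affine terms, using
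\[
(u,v)=(0,\chi_\theta v_1)\ \text{ on }[0,\tau],\qquad(u,v)=(\cK_\gamma X,\cH_\gamma X)\ \text{ on }[\tau,T].
\]
By Lemma \ref{lem:ric}(ii), this trajectory solves \eqref{eq:aux} for some data \((0,\hat u,\hat v)\) supported in \([0,\tau]\). Projecting \(\hat u,\hat v\) onto \(\UU_e,\VV_e\) keeps them supported there and changes neither \(X\) nor \(y\). The state is centered, so \(y=\gamma^2H_\gamma X\) on \([\tau,T]\). This process is mean-square continuous, and
\[
\E[H_\gamma(\tau)X(\tau)\mid\mathcal F_{\tau/2}]=\chi_\theta H_\gamma(\tau)m(\tau)\ne0\qquad(\theta\ne0).
\]
Hence \(\hat y\) is injective. With \(\hat u,\hat v\) fixed, \(\hat y\) depends continuously on \(\tau'\). Injectivity on \(\R^N\) is an open condition, so the claim follows.

\textbf{Step 3: The outcome.} By \eqref{eq:ker} and Assumption \ref{ass:active}, \(\one_I\UU_e\ne\{0\}\) for every nondegenerate interval \(I\) near \(T\). We can therefore choose an isometry \(a:\R^N\to\one_{[\tau,\tau']}\UU_e\). In \eqref{eq:aux}, take the true \(X_0\) and
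\[
u^-=\one_{[0,\tau]}u^\circ+a\Lambda+\lambda\hat u,\qquad v^-=\one_{[0,\tau]}v^\circ+\lambda\hat v.
\]
Then \(\det(\hat y^*y)\) is a polynomial in \(\lambda\) with leading coefficient \(\det(\hat y^*\hat y)\ne0\). Choose \(\lambda\) so that \(y\) is injective and \(\|\lambda\hat u\|+\|\lambda\hat v\|\le T-\tau\). By \eqref{eq:dense}, we can change \(u^-,v^-\) by at most \(T-\tau\), keeping \(y\) injective, so that
\[
u^-=-\cB^*q^-,\qquad v^-=\gamma^{-2}\cC^*p^-,
\]
with \(q^-\) supported in \([0,\tau']\) and \(p^-\) in \([0,\tau]\). Let \((X,u,v)\) be the resulting solution and \(z\) its output. Put
\[
p=p^-+\one_{[\tau,T]}\QQ X,\qquad q=q^-+\one_{[\tau',T]}\QQ X.
\]
Then \(\gamma^2v=\cC^*p\) and \(u=-\cB^*q\). The map \(\cB a\) is supported in \([\tau,T]\), so \(\cB a=o(1)\) by \eqref{eq:volterra}. Consequently
\begin{equation}\label{eq:conv}
u=u^\circ+a\Lambda+o(1),\qquad v=v^\circ+o(1),\qquad X=X^\circ+o(1).
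\end{equation}
Also \(\|a^*u^\circ\|\le\|\one_{[\tau,T]}u^\circ\|=o(1)\). Thus \(z^*z=(z^\circ)^*z^\circ+\Lambda^\top\Lambda+o(1)\).

\textbf{Step 4: The controller.} Put
\[
r=p-\QQ X-\cS^*(u+\cB^*p),\qquad\Lambda_\tau=a^*(u+\cB^*p).
\]
The map \(r\) is supported in \([0,\tau]\). Since \(p=\QQ X\) on the support of \(\cB a\),
\[
\Lambda_\tau=a^*u+(\cB a)^*\QQ X=\Lambda+o(1).
\]
So \(\Lambda_\tau\) is invertible for \(\tau\) near \(T\). Define
\begin{equation}\label{eq:K}
f=r\Lambda_\tau^{-1},\qquad\cK=\cS+af^*,\qquad u_0=u-\cK X.
\end{equation}
The operator \(af^*\) reads the state on \([0,\tau]\) and acts on \([\tau,T]\). It is therefore causal, and its rank is at most \(N\). Moreover,
\[
\cK^*(u+\cB^*p)=\cS^*(u+\cB^*p)+f\Lambda_\tau=p-\QQ X,
\]
so \eqref{eq:p} holds.

We next bound the gain. Put \(e_\tau=F_\cS^*f\). From \(r=(I-\cB\cS)^*p-\QQ X-\cS^*u\), we obtain
\[
e_\tau\Lambda_\tau=F_\cS^*r=\gamma^2v-L_\cS^*z=e\Lambda+o(1).
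\]
The last equality uses \eqref{eq:ideal}, \eqref{eq:conv} and \(\cS^*a=0\). Hence \(e_\tau=e+o(1)\). The supports give \(\cS\cB a=0\) and \(f^*\cB a=0\), and therefore
\[
F_\cK=F_\cS+\cB ae_\tau^*,\qquad\cK F_\cK=\cS F_\cS+ae_\tau^*.
\]
As \(a^*\cS=0\) and \(a^*a=I\), it follows that
\[
L_\cK^*L_\cK=L_\cS^*L_\cS+ee^*+o(1).
\]
Thus \(\|L_\cK\|<\beta\) for \(\tau\) near \(T\). By Lemma \ref{lem:mult}(i), \(v\) is the worst-case disturbance.

\textbf{Step 5: The disturbance strategy.} Define
\[
\cH=y(y^*y)^{-1}(q-\QQ X)^*,\qquad v_0=v-\cH X.
\]
Here \(q-\QQ X\) is supported in \([0,\tau']\) and \(y\) in \([\tau',T]\). So \(\cH\) is causal, and its rank is at most \(N\). Causality of \(\cC\) gives \(\one_{[\tau',T]}\cC^*q=y\), whence \(\cH^*\cC^*q=q-\QQ X\). Thus \eqref{eq:q} holds. By well-posedness, \((X,u,v)\) is the outcome of the two strategies. Lemma \ref{lem:mult} shows that they form a Nash equilibrium.

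\textbf{The case without Assumption \ref{ass:active}.} Let \(\tau\uparrow T\) arbitrarily. Take \(\tau'=T\), \(\lambda=0\) and any isometry \(a:\R^N\to\one_{[\tau,T]}\UU\). Omit the claim in Step 2, the construction of \(q\), and Step 5. The remaining argument uses neither \(y\) nor \(q\), and it proves the first assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bound is Theorem \ref{thm:lower}. For the upper bound, let \(\mu\in(\gamma_*,\beta)\), \(g=g(\mu)\) and \(\cS=\cK_\mu\). By Lemma \ref{lem:ric},
\[
\Delta:=\mu^2I-L_\cS^*L_\cS\ge0.
\]
The equality case of \eqref{eq:lower} suggests the choice
\[
d=-\frac{g^2}{\gamma^2}v_g,\qquad v^\circ=v_g+d,\qquad u^\circ=u_g+\cS F_\cS d.
\]
The output is \(z^\circ=z_g+L_\cS d\). By \eqref{eq:stat} and Lemma \ref{lem:ric}(i), the maps \(u^\circ,v^\circ\) take values in \(\UU_e,\VV_e\). We have \(L_\cS^*z_g=g^2v_g\) by Lemma \ref{lem:stat}, and \(\gamma^2-g^2=(\gamma^2-\mu^2)g^2/\gamma^2\) by \eqref{eq:g}. Therefore
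\[
\gamma^2v^\circ-L_\cS^*z^\circ=(\gamma^2-g^2)v_g+(\gamma^2-\mu^2)d+\Delta d=\Delta d.
\]
Put
\[
\Lambda=\Big(d^*\Delta d+\frac\varepsilon3I\Big)^{1/2},\qquad e=\Delta d\Lambda^{-1}.
\]
The map \(\Delta^{1/2}d\Lambda^{-1}\) is a contraction, so \(ee^*\le\Delta\). Hence \(L_\cS^*L_\cS+ee^*\le\mu^2I\), and \eqref{eq:ideal} holds. Finally,
\begin{align*}
(z^\circ)^*z^\circ+\Lambda^\top\Lambda
&=z_g^*z_g+g^2(v_g^*d+d^*v_g)+\mu^2d^*d+\frac\varepsilon3I\\
&=z_g^*z_g-g^2v_g^*v_g+\frac\varepsilon3I.
\end{align*}
At \(\theta=(\xi,1)\), this quadratic form equals \(V_g(\xi)+\frac\varepsilon3(1+|\xi|^2)\). By \eqref{eq:V}, the matrix of \(V_g\) is continuous in \(g\). Choose \(\mu\) so that it is within \(\varepsilon/3\) of the matrix of \(V_{g(\beta)}\), and apply Lemma \ref{lem:real} with accuracy \(\varepsilon/3\).
\end{proof}

\begin{rmk}
Written out, the controller \eqref{eq:K} is
\[
u(s)=U(s)X(s)+\bar U(s)\E X(s)+u_0(\xi)(s)+a(s)\,\E\int_0^\tau f(t)^\top X(t)\,dt,
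\]
where \(a,f\) are adapted and \(a=0\) before \(\tau\). The last term barely moves the state. It spends control energy in a way that depends on the past disturbance, and this changes which disturbance is the worst one. The theorem concerns the criterion \(\cJ\), not the nominal cost at \(v=0\). We do not claim that the equilibria are subgame perfect, or that their gains stay bounded as \(\varepsilon\to0\).
\end{rmk}

\begin{rmk}\label{rmk:compare}
By \eqref{eq:V}, the derivative of \(V_g(\xi)\) with respect to \(g^{-2}\) is \(g^4\|v_g\|^2\). By \eqref{eq:stat}, if \(v_g\) vanishes for one \(g\), it vanishes for all. Outside this trivial case, the least cost \(V_{g(\beta)}(\xi)\) is strictly decreasing in \(\beta\). Every affine controller with \(\|L_\cK\|<\gamma\), including the closed-loop controller of \cite{FMTM}, then costs strictly more than \(V_\gamma(\xi)\).

For \(\gamma>\gamma_*\), an open-loop equilibrium satisfies \eqref{eq:stat} with \(g=\gamma\), so it equals \((u_\gamma,v_\gamma)\). Lemma \ref{lem:stat} gives \(\gamma^2\|v_\gamma\|\le\gamma_*\|z_\gamma\|\). Its cost is thus
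\[
\|z_\gamma\|^2=V_\gamma(\xi)+\gamma^2\|v_\gamma\|^2\le\frac{V_\gamma(\xi)}{1-\gamma_*^2/\gamma^2}.
\]
The available improvement is exactly \(\gamma^2\|v_\gamma\|^2\).
\end{rmk}

\subsection{A Lower Bound on the Memory}

\begin{thm}\label{thm:memory}
Let \(k\ge0\) be an integer and let \(\ell>1\). There are a system \eqref{eq:sys} of dimension \(n=4k+2\), without noise, mean-field or affine terms, and a level \(\gamma>\|L\|\) with the following properties.

(i) Assumption \ref{ass:active} holds, and the open-loop and closed-loop equilibria of \cite{FMTM} both exist.

(ii) For every affine controller with memory at most \(k\) and \(\|L_\cK\|<\gamma\), there is a unit vector \(\xi\) such that \(\cJ(\xi)\ge\ell\,V_\gamma(\xi)>0\).
\end{thm}

\begin{proof}
\textbf{The system.} Fix \(T=2\pi\sqrt\ell\). On \(L^2(0,T)\), let \((\Gamma f)(s)=\int_0^se^{-(s-t)}f(t)\,dt\). Its singular values \(\nu\) and left singular functions \(\varphi\) solve
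\[
-\varphi''+\varphi=\nu^{-2}\varphi,\qquad\varphi(0)=0,\qquad\varphi'(T)+\varphi(T)=0.
\]
Thus \(\varphi_j\) is a multiple of \(\sin\omega_js\), where \(\omega_jT+\arctan\omega_j=j\pi\), and \(\nu_j^2=1/(1+\omega_j^2)\). Normalize so that
\[
\varphi_j=\Gamma\psi_j,\qquad\|\psi_j\|=1,\qquad\|\varphi_j\|=\nu_j,\qquad\Gamma^*\varphi_j=\nu_j^2\psi_j.
\]
Since \(\omega_1T<\pi\), the only zero of \(\varphi_1\) on \([0,T]\) is the simple zero at \(0\). Hence \(|\varphi_2|\le c_T|\varphi_1|\) for a constant \(c_T\). Since \(\omega_2T<2\pi\),
\begin{equation}\label{eq:rho}
0<\rho:=1-\frac{\nu_2^2}{\nu_1^2}=\frac{\omega_2^2-\omega_1^2}{1+\omega_2^2}<\frac1\ell.
\end{equation}
For \(\kappa>0\) and \(x,y,u,v\in\R^{2k+1}\), consider
\[
\dot x=-x+\psi_2(s)y+\kappa u+v,\qquad\dot y=0,\qquad z=(x,u).
\]
Here \(\gamma_*\le\|L\|=\nu_1\). For \(\gamma>\nu_1\), Assumption \ref{ass:active} holds by Remark \ref{rmk:active}. Below, \(o(1)\) refers to the joint limit \(\gamma\downarrow\nu_1\), \(\kappa\downarrow0\). It is uniform over the controllers in (ii).

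Let \(\xi=(0,c)\) with \(|c|=1\). Then \eqref{eq:stat} is solved by \(x=\varphi_2c/(1+(\kappa^2-\gamma^{-2})\nu_2^2)\). By \eqref{eq:V},
\begin{equation}\label{eq:Vex}
V_\gamma(\xi)=\frac{\nu_2^2}{1+(\kappa^2-\gamma^{-2})\nu_2^2}=\frac{\nu_2^2}{\rho}+o(1).
\end{equation}

\textbf{A direction that the memory misses.} Let \(\cK=\cS+\cR\), with \(\operatorname{rank}\cR\le k\) and \(\|L_\cK\|<\gamma\). The map
\[
c\longmapsto\big(\cR(\varphi_1c,0),\ \cR(\varphi_2c,0)\big)
\]
has rank at most \(2k\) on \(\R^{2k+1}\). Choose a unit vector \(c\) in its kernel. For \(j=1,2\), put
\[
w_j=\cK(\varphi_jc,0)=\varphi_j\,\widetilde S\begin{pmatrix}c\\0\end{pmatrix},\qquad\delta_j=\psi_jc-\kappa w_j.
\]
From the zero initial state, the disturbance \(\delta_j\) produces the closed-loop state \((\varphi_jc,0)\). Thus \(L_\cK\delta_j=(\varphi_jc,w_j)\). For \(j=1\), the gain constraint gives
\[
\nu_1^2+\|w_1\|^2\le\gamma^2(1+\kappa\|w_1\|)^2.
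\]
This forces \(\|w_1\|=o(1)\), and so \(\|w_2\|\le c_T\|w_1\|=o(1)\).

\textbf{The cost in this direction.} Let \(v\) be the worst-case disturbance for \(\xi=(0,c)\), with output \(z=(x,u)\). By \eqref{eq:worst}, \(\|v\|\le\|z\|/\gamma\). Put \(\alpha=\langle x,\varphi_2c\rangle\), so that \(|\alpha|\le\nu_2\|z\|\). Pairing \eqref{eq:worst} with \(\delta_2\) gives
\[
\alpha=\gamma^2\langle v,\psi_2c\rangle+o(1)\|z\|.
\]
Pairing \(x=\Gamma(\psi_2c+\kappa u+v)\) with \(\varphi_2c\) gives
\[
\nu_2^{-2}\alpha=1+\langle v,\psi_2c\rangle+o(1)\|z\|.
\]
Eliminating \(\langle v,\psi_2c\rangle\), we find
\[
\gamma^2=\Big(\frac{\gamma^2}{\nu_2^2}-1\Big)\alpha+o(1)\|z\|\le\Big(\frac{\nu_1^2\rho}{\nu_2}+o(1)\Big)\|z\|.
\]
Therefore \(\cJ(\xi)\ge\nu_2^2/\rho^2-o(1)\). By \eqref{eq:rho} and \eqref{eq:Vex}, property (ii) holds whenever \(\gamma-\nu_1\) and \(\kappa\) are small enough.

\textbf{The known equilibria.} Fix such a \(\gamma>\nu_1\). For fixed \(u\), the cost \(J_1\) is convex in \(v\), and for fixed \(v\), the cost \(J_2\) is convex in \(u\). So \((u_\gamma,v_\gamma)\) is an open-loop equilibrium. For this system, the coupled Riccati equations of \cite{FMTM} are two copies of those of \cite{LAH}. At \(\kappa=0\), they reduce to a bounded real Riccati equation and a linear equation. The first is solvable on \([0,T]\) by Lemma \ref{lem:ric}, because \(\gamma>\|L\|\). By continuous dependence on parameters, the coupled equations remain solvable on \([0,T]\) for small \(\kappa>0\). Decreasing \(\kappa\) if necessary gives (i).
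\end{proof}

\begin{rmk}
Both equilibria in (i) have memory \(0\) and gain below \(\gamma\), so (ii) applies to them. On the same system, Theorem \ref{thm:main} gives Nash equilibria with gain below \(\gamma\) whose cost is arbitrarily close to \(V_\gamma\), uniformly over unit vectors \(\xi\).
\end{rmk}

\section{Conclusion}

For system \eqref{eq:sys} and \(\gamma_*<\beta\le\gamma\), the infimum of the output energy under the worst-case disturbance, at \(H_\infty\) norm below \(\beta\), is the zero-sum value at level \(\gamma^2/\sqrt{2\gamma^2-\beta^2}\). Nonlinear or anticipating controllers with incremental gain at most \(\beta\) cannot do better. Affine feedbacks with a memory term of rank at most \(n+1\) approach this value, and under Assumption \ref{ass:active} they do so as exact Nash equilibria. The required rank grows linearly with \(n\) in the worst case. Its exact value, and the least cost under a bound on the feedback gains, remain open.

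\begin{thebibliography}{99}

\bibitem{Basar} T. Ba\c{s}ar, Informationally nonunique equilibrium solutions in differential games, \emph{SIAM J. Control Optim.} 15 (1977).

\bibitem{BB} T. Ba\c{s}ar and P. Bernhard, \emph{\(H^\infty\)-Optimal Control and Related Minimax Design Problems}, 2nd ed., Birkh\"auser, 1995.

\bibitem{CZ} B.-S. Chen and W. Zhang, Stochastic \(H_2/H_\infty\) control with state-dependent noise, \emph{IEEE Trans. Automat. Control} 49 (2004).

\bibitem{FMTM} X. Fang, J. Moon, M. Tang and Q. Meng, \(H_2/H_\infty\) control for continuous-time mean-field stochastic systems with affine terms, arXiv:2507.19809, 2025.

\bibitem{Glover} K. Glover, All optimal Hankel-norm approximations of linear multivariable systems and their \(L^\infty\)-error bounds, \emph{Internat. J. Control} 39 (1984).

\bibitem{HP} D. Hinrichsen and A. J. Pritchard, Stochastic \(H^\infty\), \emph{SIAM J. Control Optim.} 36 (1998).

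\bibitem{JTA} M. Jungers, E. Tr\'elat and H. Abou-Kandil, A Stackelberg game approach to mixed \(H_2/H_\infty\) control, \emph{Proc. 17th IFAC World Congress}, 2008.

\bibitem{LAH} D. J. N. Limebeer, B. D. O. Anderson and B. Hendel, A Nash game approach to mixed \(H_2/H_\infty\) control, \emph{IEEE Trans. Automat. Control} 39 (1994), 69--82.

\bibitem{MKHH} V. Malik, T. Kargin, J. Hajar and B. Hassibi, Optimal infinite-horizon mixed \(H_2/H_\infty\) control, arXiv:2409.20020, 2024.

\bibitem{MG} D. Mustafa and K. Glover, \emph{Minimum Entropy \(H_\infty\) Control}, Springer, 1990.

\bibitem{PC} G. P. Papavassilopoulos and J. B. Cruz, Jr., Sufficient conditions for Stackelberg and Nash strategies with memory, \emph{J. Optim. Theory Appl.} 31 (1980).

\bibitem{SZMT} M. Shen, W. Zhang, Q. Meng and M. Tang, A Riccati approach to mixed \(H_2/H_\infty\) closed-loop games for infinite-dimensional stochastic systems, arXiv:2610.00756, 2026.

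\bibitem{SWW} J. Sun, H. Wang and Z. Wu, Mean-field linear-quadratic stochastic differential games, arXiv:2101.00412, 2021.

\bibitem{WMSS} M. Wang, Q. Meng, Y. Shen and P. Shi, Stochastic \(H_2/H_\infty\) control for mean-field stochastic differential systems with \((x,u,v)\)-dependent noise, \emph{J. Optim. Theory Appl.} 197 (2023).

\bibitem{Yong} J. Yong, Linear-quadratic optimal control problems for mean-field stochastic differential equations, \emph{SIAM J. Control Optim.} 51 (2013).

\bibitem{ZB} Y.-P. Zheng and T. Ba\c{s}ar, Existence and derivation of optimal affine incentive schemes for Stackelberg games with partial information: a geometric approach, \emph{Internat. J. Control} 35 (1982).

\end{thebibliography}

\end{document}
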